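# ARBITRARILY SLOW LAST-ITERATE CONVERGENCE OF THE SOLODOV–SVAITER PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection method of Solodov and Svaiter converges on every solvable continuous monotone variational inequality in $\mathbb R^n$. We show that no rate can be attached to its last iterate, even when the dimension is fixed and the Lipschitz constant and the initial distance to a solution are bounded by absolute constants. Every summable sequence is a lower bound for the residuals on some monotone complementarity problem in $\mathbb R^9$ with Lipschitz constant at most 401. A uniform rate also fails for the duality gap in $3\times3$ matrix games and for the objective value in smooth convex programs with five variables. By contrast, the extragradient method has last-iterate residual $O(N^{-1/2})$ on all these problems. The cause is the projection onto the intersection of the feasible set and a halfspace: if its Lagrange multiplier is capped, a uniform rate exists in each dimension. For the unmodified method we prove the exact order $N^{-1/2}$ when the Lipschitz constant is at most $\min\{1/2,1-\sigma\}$, where $\sigma$ is the linesearch parameter.

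**Key words.** variational inequalities, projection methods, last-iterate convergence, lower bounds

**AMS subject classifications.** 90C33, 90C25, 90C60

## 1. Introduction

Let $C\subset\mathbb R^n$ be closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$. The variational inequality problem VI$(F,C)$ asks for $x^*\in C$ with
$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$
Throughout, the solution set $S$ is nonempty, and $F$ is monotone and $L$-Lipschitz:
$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad\|F(x)-F(y)\|\le L\|x-y\|.\tag{1.2}$$
Accuracy is measured by the residual $r(x):=x-P_C[x-F(x)]$, where $P_C$ is the projection onto $C$. The residual vanishes exactly on $S$.

Solodov and Svaiter [16] introduced a method that uses two projections per iteration and no knowledge of $L$. A linesearch, due to Iusem and Svaiter [9], produces a halfspace $H_i$ that contains $S$ but not the iterate $x^i$. The method of [9] then projects onto $H_i$ and $C$ in succession. The method of [16] takes the longer step $x^{i+1}=P_{C\cap H_i}[x^i]$. The main theorem of [16] states that the whole sequence $\{x^i\}$ converges to a solution, under assumptions much weaker than (1.2). We ask whether, under (1.2), that theorem can be strengthened to a bound on $\|r(x^N)\|$.

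Earlier work suggests that it can. Estimate (2.7) of [16] gives a uniform bound on the *smallest* of the first $N$ residuals; see [12, 5] for such bounds for the extragradient method [11]. Rates for separation-projection methods under additional error bounds appear in [15]. For the extragradient method with a small constant stepsize, the last iterate satisfies $\|r(x^N)\|=O(N^{-1/2})$, with a constant determined by $L$, the stepsize, and $\operatorname{dist}(x^0,S)$. This was proved for $C=\mathbb R^n$ in [7, 8] and for every $C$ by Cai, Oikonomou, and Zheng [3]. The same order holds for the optimistic and reflected gradient methods [3, 4]; see also [14] for parameter-free extragradient methods.

The closest negative result we know is that of Cai et al. [2]. They show that optimistic multiplicative weights and related learning algorithms have no uniform last-iterate rate on $2\times2$ games. Those algorithms accumulate all past values of $F$, and [2] traces the failure to this memory. The basic method of [16] has no memory, and each of its steps decreases the Euclidean distance to every solution.

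Nevertheless, the answer is negative for every choice of the linesearch parameters. For each $N$ we give a $3\times3$ game with payoffs in $[-1,9]$ on which the duality gap at $x^N$ is at least $9/4$ (Theorem 2.1). Our main result is that the problem need not depend on $N$. Any summable sequence is dominated by the residuals on a single monotone complementarity problem in $\mathbb R^9$ with $L=401$ (Theorem 2.2). Thus even a bound such as $O(1/\log\log N)$, with a problem-dependent constant, is false. A uniform rate also fails when $F$ is the gradient of a smooth convex function (Theorem 2.3). These results concern the last iterate and do not affect bounds for the best iterate.

The three examples have the same geometry. If the normal of $H_i$ is almost normal to a face of $C$, then $C\cap H_i$ is a thin sliver along that face. The edge of the sliver is determined by the direction of the small tangential part of the normal, whatever its size. An arbitrarily small perturbation of $F$ can therefore steer steps of substantial length. We use it to make the residual grow geometrically for as long as we wish.

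Two positive results show which features of the examples are necessary. If $L\le\min\{1/2,1-\sigma\}$, then $\|r(x^N)\|^2\le5\operatorname{dist}(x^0,S)^2/(4N)$ in every dimension, and this order is exact (Theorem 3.1). For arbitrary $L$, capping the multiplier of the halfspace constraint gives a uniform rate in each fixed dimension, for bounded data (Theorem 3.2). The latter result covers the update of [9]. So the uniform rate is lost precisely in passing from that update to the projection onto $C\cap H_i$.

## 2. The algorithm and its slow convergence

We begin by recalling Algorithm 2.1 of [16].

**Algorithm 2.1.** *Fix $\gamma,\sigma\in(0,1)$ and $x^0\in C$. While $r(x^i)\ne0$, let $\eta_i$ be the largest of $1,\gamma,\gamma^2,\dots$ for which $z^i=x^i-\eta_ir(x^i)$ satisfies*
$$\langle F(z^i),r(x^i)\rangle\ge\sigma\|r(x^i)\|^2,\tag{2.1}$$
*and set*
$$H_i=\{x\mid\langle F(z^i),x-z^i\rangle\le0\},\qquad x^{i+1}=P_{C\cap H_i}[x^i].$$

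A sequence that reaches $S$ is regarded as constant from then on. In all our examples $\eta_i=1$ at every iteration considered. The examples therefore apply also to the adaptive variant [16, Algorithm 2.2] whenever its parameters satisfy $\theta\eta_{-1}\ge1$, as they do in the experiments of [16]. In that case the two algorithms generate the same points.

We use three known facts. Here sets $B_k$ converge to $B$ if every point of $B$ is a limit of points $b_k\in B_k$, and every cluster point of a sequence $b_k\in B_k$ lies in $B$.

**Lemma 2.1.** *Let $B,B_k\subset\mathbb R^n$ be nonempty, closed, and convex.*

1. *A point $p\in B$ equals $P_B[x]$ if and only if $\langle x-p,y-p\rangle\le0$ for all $y\in B$.*
2. *(See [13, Proposition 4.9].) If $B_k\to B$ and $x_k\to x$, then $P_{B_k}[x_k]\to P_B[x]$.*
3. *(See [10].) Every nonexpansive map from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$.*

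Part 1 gives
$$\langle F(x)-r(x),\,y-x+r(x)\rangle\ge0\quad\text{for all }y\in C.\tag{2.2}$$
In particular, $\langle F(x),r(x)\rangle\ge\|r(x)\|^2$ for $x\in C$. The next lemma is the multiplier description of the second projection (compare [17]).

**Lemma 2.2.** *Consider an iteration of Algorithm 2.1.*

1. *If $\alpha\ge0$, $p=P_C[x^i-\alpha F(z^i)]$, and $\langle F(z^i),p-z^i\rangle=0$, then $x^{i+1}=p$.*
2. *We always have $\langle F(z^i),x^{i+1}-z^i\rangle=0$, and there is $\lambda\ge0$ such that*
$$\langle F(z^i)-\lambda(x^i-x^{i+1}),\,y-x^{i+1}\rangle\ge0\quad\text{for all }y\in C.$$

*Proof.* For $y\in C\cap H_i$, Lemma 2.1 gives $\langle x^i-p,y-p\rangle\le\alpha\langle F(z^i),y-p\rangle\le0$. This proves part 1.

By (2.1), $x^i\in C\setminus H_i$. Hence $x^{i+1}$ lies on the boundary of $H_i$, since otherwise it could be moved toward $x^i$ within $C\cap H_i$. If $C$ does not meet the interior of $H_i$, take $\lambda=0$. Otherwise Slater's condition gives $\alpha\ge0$ with $x^{i+1}=P_C[x^i-\alpha F(z^i)]$. Since $x^{i+1}\ne x^i$, we have $\alpha>0$, and we take $\lambda=1/\alpha$. □

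Our first example shows the mechanism in closed form. Let $\Sigma$ be the unit simplex in $\mathbb R^3$, let $C=\Sigma\times\Sigma$, and put
$$A=\begin{pmatrix}0&-\delta&-\delta\\ \delta&9&0\\ \delta&0&9\end{pmatrix},\qquad F(u,v)=(-Av,\;A^\top u).$$
Then VI$(F,C)$ is the matrix game $\max_u\min_v u^\top Av$. Its duality gap is
$$\operatorname{gap}(u,v)=\max_j(Av)_j-\min_j(A^\top u)_j.$$
For $0<\delta\le1/8$, condition (1.2) holds with $L=10$.

**Theorem 2.1.** *Let $N\ge1$ and $\delta=2^{-N-2}$. Start Algorithm 2.1, with any $\gamma$ and $\sigma$, at $u^0=(1-4\delta,2\delta,2\delta)$, $v^0=(1-\delta,\delta,0)$. Then*
$$\operatorname{gap}(x^0)\le10\delta,\qquad\operatorname{gap}(x^N)\ge9/4,\qquad\|r(x^N)\|\ge1/3.$$

*Proof.* We claim that for $0\le i\le N$, with $y=2^i\delta$ and $p=y+\delta$,
$$u^i=(1-2p,p,p),\qquad v^i=\begin{cases}(1-y,y,0),&i\text{ even},\\(1-y,0,y),&i\text{ odd}.\end{cases}\tag{2.3}$$
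Assume this for some $i<N$, so that $\delta\le y\le1/8$. By symmetry in the last two strategies, we may take $i$ even.

Projection onto $\Sigma$ adds a common shift to all coordinates and takes positive parts, the shift being chosen to make the sum one. Adding a multiple of $(1,1,1)$ to either block of $F$ changes no step of the algorithm. We may thus compute with
$$(\delta,-9v_2,-9v_3;\ \delta,9u_2,9u_3)$$
in place of $F(u,v)$. Then $x^i-F(x^i)$ becomes
$$(1-2y-3\delta,\ 10y+\delta,\ y+\delta;\ \ 1-p,\ y-9p,\ -9p).$$
The shifts are $\delta-4y$ and $p$, and the projection is
$$z=(1-q,q,0;\ 1,0,0),\qquad q=6y+2\delta\le1.$$
Since $F$ is linear and skew-symmetric, $\langle F(z),r(x^i)\rangle=\langle F(x^i),r(x^i)\rangle\ge\|r(x^i)\|^2$. Hence $z^i=z$.

The vector representing $F(z)$ is $(\delta,0,0;\delta,9q,0)$. For $\alpha=3y/\delta$, the point $x^i-\alpha F(z)$ becomes
$$(1-2p-3y,\ p,\ p;\ \ 1-4y,\ y-9q\alpha,\ 0).$$
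Now the shifts are $y$ and $2y$, and the projection is
$$x^+=(1-2(p+y),\ p+y,\ p+y;\ \ 1-2y,\ 0,\ 2y).$$
Moreover, $\langle F(z),x^+-z\rangle=\delta(q-2p-2y)-2\delta y=0$. By Lemma 2.2, $x^{i+1}=x^+$, which proves (2.3).

At the point (2.3) the gap equals $9y+\delta(1-3y-2\delta)$. The choices $y=\delta$ and $y=1/4$ give the first two bounds. The second block of $P_C[x^N-F(x^N)]$ is again $(1,0,0)$, so $\|r(x^N)\|\ge\sqrt2/4>1/3$. □

The multipliers in this proof are $\alpha=3\cdot2^i$. We show in section 3 that large multipliers are essential.

We turn to the main result. We prescribe the iterates first and obtain $F$ by interpolation. This general strategy is used for smooth convex counterexamples by Bolte and Pauwels [1]. Our example has four pairs of complementary variables, used in rotation. At each iteration one pair produces the residual, the next pair is prepared, and the previous pair is reset to zero. A ninth variable increases steadily, which makes the prescribed values monotone.

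**Theorem 2.2.** *Let $a_i\ge0$, $i\ge0$, be a summable sequence, and let $C=\mathbb R^9_+$. There exist a monotone $401$-Lipschitz map $F:\mathbb R^9\to\mathbb R^9$ and a point $x^0\in C$ with $\operatorname{dist}(x^0,S)\le\sum_ia_i$ such that Algorithm 2.1, with any $\gamma$ and $\sigma$, satisfies*
$$\|r(x^i)\|\ge a_i\quad\text{for all }i\ge0.$$

*Proof.* The zero sequence is trivial. Replacing $F$ by $cF(\cdot/c)$ and $x^0$ by $cx^0$ multiplies all iterates and residuals by $c>0$. So we assume $\sum_ia_i=1$. For $i\in\mathbb Z$, set
$$y_i=\frac1{400}\sum_{j\ge0}a_j(4/5)^{|i-j|}.$$
Then $400y_i\ge a_i$ for $i\ge0$, and
$$0<y_i\le\frac1{400},\qquad\frac45\le\frac{y_{i+1}}{y_i}\le\frac54,\qquad\sum_{i\in\mathbb Z}y_i=\frac9{400}.\tag{2.4}$$
Let $\delta_{-1}=y_{-1}^2$ and $\delta_{i+1}=\delta_iy_i^2$. It follows that
$$\delta_i\le y_i^2\le400^{-2},\qquad\delta_j\le\delta_iy_i^2\quad(j>i\ge-1).\tag{2.5}$$
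Denote the coordinate vectors of $\mathbb R^9$ by $U_0,\dots,U_3,V_0,\dots,V_3,T$, and read the subscripts of $U$ and $V$ modulo 4. Define a skew-symmetric matrix $M$ by
$$MU_k=400V_k,\qquad MV_k=-400U_k,\qquad MT=0.$$

*Step 1: The points.* Put $\varepsilon=1/100$. We will choose $s_i\in[19y_i,20y_i]$ for $i\ge-1$. With $t_0=0$ and $t_{i+1}=t_i+s_i$, define
$$\begin{aligned}
x^i&=y_i(V_i+\varepsilon U_i)+y_{i-1}U_{i-1}+t_iT,\\
D_i&=y_{i+1}(V_{i+1}+\varepsilon U_{i+1})+(1-\varepsilon)y_iU_i-y_{i-1}U_{i-1}+s_iT,\\
E_i&=\varepsilon y_iU_i+(1-\varepsilon)y_{i-1}U_{i-1}+s_{i-1}T,\\
z^i&=x^i+400y_iU_i-y_iV_i+\delta_{i-1}E_i.
\end{aligned}$$
Here $i\ge0$, except that $D_{-1}$ is also defined. The point $z^i$ is a nonnegative combination of $U_i,U_{i-1},T$, and
$$x^i+D_i=x^{i+1}+y_iV_i.\tag{2.6}$$
For every admissible choice of the $s_i$,
$$\|D_i\|\le21y_i,\qquad\|E_j\|\le26y_j,\qquad\delta_{j-1}|\langle D_i,E_j\rangle|\le y_iy_j.\tag{2.7}$$

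Take $s_{-1}=20y_{-1}$. Given $s_{i-1}$, we choose $s_i$ so that
$$\langle D_i,x^{i+1}-z^i\rangle=0.\tag{2.8}$$
To see that this is possible, note that $x^{i+1}-z^i=D_i-400y_iU_i-\delta_{i-1}E_i$. The left side of (2.8) is therefore
$$s_i^2+\big[(1+\varepsilon^2)y_{i+1}^2+(1-\varepsilon)^2y_i^2+y_{i-1}^2\big]-396y_i^2-\delta_{i-1}\langle D_i,E_i\rangle.$$
The bracket lies in $[0,5y_i^2]$. By (2.7), the expression is negative at $s_i=19y_i$ and positive at $s_i=20y_i$, so it has a zero in between.

By (2.4), $t_i$ increases to some $t_\infty\le9/20$. All the points $x^i$ and $z^i$ have norm at most 2.

*Step 2: An ordering property.* Let $Q_{-1}=\{x^0\}$ and $Q_i=\{z^i,x^{i+1}\}$ for $i\ge0$. We claim that
$$\langle D_i,q-p\rangle\ge y_i^2\quad\text{for }p\in Q_i,\ q\in Q_j,\ j>i.\tag{2.9}$$
By (2.8) we may take $p=x^{i+1}$. For $j>i$, put $Y=\sum_{i<l<j}y_l$. We first show that
$$\langle D_i,x^j-x^{i+1}\rangle\ge356\,y_iY.\tag{2.10}$$
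For $j=i+1$ both sides vanish. For $j\ge i+2$ we have $Y\ge\frac45y_i$ and $Y\ge y_{j-1}$. The $T$-coordinate contributes at least $361y_iY$. The other coordinates of $-x^{i+1}$ contribute
$$-(1+\varepsilon^2)y_{i+1}^2-(1-\varepsilon)y_i^2\ge-3y_i^2\ge-\tfrac{15}4y_iY.$$
The only negative coordinate of $D_i$ is the one along $U_{i-1}$, and every $U$-coordinate of $x^j$ is at most $y_{j-1}$. So the other coordinates of $x^j$ contribute at least $-y_{i-1}y_{j-1}\ge-\frac54y_iY$. This proves (2.10). Applied with $j+1$ in place of $j$, it gives (2.9) for $q=x^{j+1}$.

For $q=z^j$, we add to (2.10) the estimate
$$\langle D_i,z^j-x^j\rangle\ge400y_j\langle D_i,U_j\rangle-y_j\langle D_i,V_j\rangle-y_iy_j,$$
and bound its right side in three cases.

- If $j=i+1$, it equals $y_{i+1}(3y_{i+1}-y_i)\ge y_i^2$.
- If $j=i+2$, it equals $-y_iy_j\ge-\frac54y_iY$.
- If $j\ge i+3$, it is at least $-503y_iy_j$. Since $Y\ge y_{j-1}+y_{j-2}\ge\frac{36}{25}y_j$, this is at least $-350y_iY$.

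In the last two cases the total is at least $6y_iY\ge y_i^2$. This proves (2.9).

*Step 3: The map.* By (2.9), the sets $Q_i$ are pairwise disjoint. Define $G=-\delta_iD_i$ on $Q_i$. Let $p\in Q_i$ and $q\in Q_j$ with $j>i$. We have $\|q-p\|\le4$ and $\|D_i\|,\|D_j\|\le1/16$. Hence, by (2.5) and (2.9),
$$\langle G(q)-G(p),q-p\rangle\ge\delta_iy_i^2-\tfrac14\delta_j\ge\tfrac34\delta_i^2\ge\|G(q)-G(p)\|^2.$$
The inequality between the two ends also holds when $p$ and $q$ lie in the same $Q_i$. It says that $I-2G$ is nonexpansive on $\bigcup_iQ_i$. Let $W$ be a nonexpansive extension to $\mathbb R^9$, and extend $G$ as $(I-W)/2$. Then $G$ is monotone and 1-Lipschitz. Thus
$$F(x):=Mx+G(x)$$
is monotone and 401-Lipschitz.

*Step 4: The iteration.* Since $x^i\in Q_{i-1}$ and $D_{i-1}=y_iV_i+E_i-y_{i-2}U_{i-2}$, we find
$$x^i-F(x^i)=z^i-(3-\delta_{i-1})y_iV_i-400y_{i-1}V_{i-1}-\delta_{i-1}y_{i-2}U_{i-2}.\tag{2.11}$$
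The subtracted terms involve only coordinates in which $z^i$ vanishes. So $P_C[x^i-F(x^i)]=z^i$, and $r:=r(x^i)=x^i-z^i$ satisfies
$$400y_i\le\|r\|\le402y_i.\tag{2.12}$$
By (2.11), $\langle F(x^i),r\rangle=\|r\|^2+(3-\delta_{i-1})y_i^2$. By skew-symmetry of $M$, (2.5), and (2.7),
$$\langle F(x^i)-F(z^i),r\rangle=\langle G(x^i)-G(z^i),r\rangle\le400^{-2}\cdot48y_i\cdot402y_i\le y_i^2.$$
Hence $\langle F(z^i),r\rangle\ge\|r\|^2$, and the linesearch accepts $z^i$.

Next, $F(z^i)=Mz^i-\delta_iD_i$. The vector $Mz^i$ is a nonnegative combination of $V_i$ and $V_{i-1}$, and its $V_i$-coordinate exceeds $y_i$. Both of these coordinates vanish at $z^i$ and at $x^{i+1}$. By (2.6),
$$P_C[x^i-\delta_i^{-1}F(z^i)]=P_C[x^{i+1}+y_iV_i-\delta_i^{-1}Mz^i]=x^{i+1}.$$
By (2.8), $\langle F(z^i),x^{i+1}-z^i\rangle=0$. Lemma 2.2 now shows that the algorithm moves from $x^i$ to $x^{i+1}$.

The bound $\|r(x^i)\|\ge a_i$ follows from (2.12). Finally, $x^i\to t_\infty T$ and $r(x^i)\to0$. So $t_\infty T\in S$, and $\|x^0-t_\infty T\|\le1$. □

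**Corollary 2.1.** *For every positive sequence $\rho_i\to0$, there are a monotone $401$-Lipschitz complementarity problem in $\mathbb R^9$ and a point $x^0$ with $\operatorname{dist}(x^0,S)\le1$ for which Algorithm 2.1 satisfies*
$$\limsup_{i\to\infty}\|r(x^i)\|/\rho_i=\infty.$$

*Proof.* Choose $N_1<N_2<\cdots$ with $\rho_{N_k}\le4^{-k}$. Apply Theorem 2.2 with $a_{N_k}=2^{-k}$ and all other $a_i=0$. □

Both examples so far rely on a skew-symmetric part of $F$. The next result shows that a uniform rate fails without one. It also shows that reporting $z^i$ instead of $x^i$ does not help.

**Theorem 2.3.** *There are a compact convex set $C\subset\mathbb R^5$ and a convex function $f_0$ with Lipschitz gradient that have the following property. Put $f_\delta(x)=f_0(x)-\delta(x_1+x_2+x_3)$. For any $\gamma$, $\sigma$, and $N$, there exist $\delta\in(0,1)$, $x^0\in C$, and $i\ge N$ such that Algorithm 2.1 with $F=\nabla f_\delta$ satisfies*
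$$\min\{f_\delta(x^i),f_\delta(z^i)\}\ge\min_Cf_\delta+1.$$

*Proof.* For $\ell\in\mathbb R^3$, let
$$\Phi(\ell)=\max_{\xi\ge0}\big\{\langle\xi,\ell\rangle-\tfrac16\|\xi\|^2-\tfrac13(\xi_1+\xi_2+\xi_3)^2\big\}.$$
This is the conjugate of a strongly convex function. So $\Phi$ is convex, and its gradient, which is the maximizer, is Lipschitz. The optimality conditions show that
$$\nabla\Phi(\ell)=\ell_je_j,\quad\Phi(\ell)=\tfrac12\ell_j^2\qquad\text{if }\ell_j\ge0\text{ and }\ell_k\le\tfrac23\ell_j\text{ for }k\ne j.\tag{2.13}$$
Define
$$\ell(x)=\Big(4x_2,\ \ x_2+x_3-x_4,\ \ \tfrac12(x_2+x_3)+20x_4-\tfrac{x_1}{1000}\Big),$$
$$f_0(x)=1000\big(x_5+\Phi(\ell(x))\big),\qquad C=\{x\in[0,1]^5\mid x_4^2\le x_5\}.$$
Write $F_\delta=\nabla f_\delta$. Note that $\min_Cf_\delta\le f_\delta(0)=0$.

Let $a=(p,y,y,0,0)$ with $0<y\le1/10$ and $0\le p\le3y$. Consider two iterations for $F_\delta$, started at a point of $C$ that tends to $a$ as $\delta\downarrow0$. We compute their limits, using (2.13) for every gradient.

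*First iteration.* We have $f_0(a)=8000y^2$ and $F_0(a)=1000(0,16y,0,0,1)$. Hence the first trial point tends to $\hat z=(p,0,y,0,0)$, where
$$f_0(\hat z)=500y^2,\qquad F_0(\hat z)=1000(0,y,y,-y,1).$$
The two sides of (2.1) tend to $1000y^2$ and $\sigma y^2$. So the unit step is accepted for small $\delta$.

The limiting halfspace $H=\{x\mid\langle F_0(\hat z),x-\hat z\rangle\le0\}$ has $0\in C$ in its interior. Thus the points of $C$ interior to $H$ are dense in $C\cap H$, and the sets onto which the algorithm projects converge to $C\cap H$. By Lemma 2.1, the next iterate tends to $b=P_{C\cap H}[a]$.

To find $b$, put $\beta=(1-m+m^2)/2$ and choose $m\in(1/5,1/4)$ with
$$m(1+2\beta+2m^2y^2)=\beta.$$
Such an $m$ exists, because the left side is smaller than the right at $m=1/5$ and larger at $m=1/4$. Let $q=(1-\beta)y\in(0.58y,0.6y)$. We claim that
$$b=(p,q,q,my,m^2y^2).$$
For this point, $\langle F_0(\hat z),b-\hat z\rangle=1000y^2(1-2\beta-m+m^2)=0$, and
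$$a-\tfrac{\beta}{1000}F_0(\hat z)-b=(\beta+m^2y^2)(0,0,0,2my,-1).$$
The last vector is an outer normal to $C$ at $b$, so Lemma 2.2 proves the claim.

*Second iteration.* Let $\rho=\ell_3(b)\in(4.5y,5.6y)$. Since $\ell_1(b),\ell_2(b)\le2.4y$, we get
$$F_0(b)=(-\rho,500\rho,500\rho,20000\rho,1000).$$
The first coordinate of $b-F_0(b)$ is $p+\rho\in(0,1)$, and the others are negative. For small $\delta$, the first trial point therefore has exactly the form $z=(\zeta,0,0,0,0)$, with $\zeta\to p+\rho$. At this point
$$F_\delta(z)=(-\delta,-\delta,-\delta,0,1000).$$
The left side of (2.1) tends to $1000m^2y^2>40y^2$. The squared residual tends to $\rho^2+2q^2+m^2y^2+m^4y^4<33y^2$. So the unit step is again accepted, and the algorithm projects onto
$$\{x\in C\mid x_1+x_2+x_3\ge\zeta+1000x_5/\delta\}.$$
These sets converge to
$$B=\{x\in[0,1]^3\times\{0\}^2\mid x_1+x_2+x_3\ge p+\rho\}.$$
Indeed, $x_4^2\le x_5\le3\delta/1000$ on them, and each point of $B$ satisfying the strict inequality belongs to them for small $\delta$. The next iterate thus tends to
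$$P_B[b]=(p^+,y^+,y^+,0,0),\qquad y^+=\tfrac13(\rho+q),\quad p^+=p+y^+-q.$$
Here $\frac32y\le y^+\le3y$ and $0\le p^+\le3y^+<1$.

Now take $x^0=(0,y_0,y_0,0,0)$ with $y_0=3^{-N}/10$. Apply the map $(p,y)\mapsto(p^+,y^+)$ up to the first index $k$ with $y_k>1/10$. Then $N<k<\infty$. By induction, $x^{2k}\to(p_k,y_k,y_k,0,0)$ as $\delta\downarrow0$. The computation of $\hat z$ and its acceptance remain valid at this point of $C$. Hence
$$f_\delta(x^{2k})\to8000y_k^2>80,\qquad f_\delta(z^{2k})\to500y_k^2>5.$$
Take $i=2k$ and $\delta$ sufficiently small. □

## 3. Conditions that restore a rate

We first show that Algorithm 2.1 has a rate when $L$ is small. As in [3], the proof rests on a merit function that never increases. Ours is twice the regularized gap function of Fukushima [6]:
$$\Psi(x):=2\langle F(x),r(x)\rangle-\|r(x)\|^2\ \ge\ \|r(x)\|^2,\qquad x\in C.$$

**Theorem 3.1.** *Suppose that (1.2) holds with $L\le\min\{1/2,1-\sigma\}$. Then $\Psi(x^i)$ is nonincreasing along Algorithm 2.1, and*
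$$\|r(x^N)\|^2\le\frac{5\operatorname{dist}(x^0,S)^2}{4N}\quad\text{for all }N\ge1.$$

*Proof.* For $x\in C$ we have $\langle F(x-r(x)),r(x)\rangle\ge(1-L)\|r(x)\|^2$. So $\eta_i=1$ for all $i$. Fix an iteration and write $x,z,x^+$ for $x^i,z^i,x^{i+1}$. Put
$$d=x-x^+\ne0,\qquad b=x^+-z,\qquad r=r(x)=d+b,\qquad s=r(x^+),$$
$$g=F(x^+)-F(z),\qquad h=F(x^+)-F(x),\qquad w=\lambda d+g,$$
with $\lambda$ from Lemma 2.2. By (1.2), $\|g\|\le\|b\|/2$, $\|h\|\le\|d\|/2$, and $\langle h,d\rangle\le0$. Since $z\in C\cap H_i$, Lemma 2.1 gives $\langle b,d\rangle\ge0$.

Lemma 2.2 with $y=x^+-s$ and with $y=x$ gives
$$\Psi(x^+)\le2\langle w,s\rangle-\|s\|^2,\qquad\langle F(x),d\rangle\ge\langle w-h,d\rangle.\tag{3.1}$$
Apply (2.2) with $y=x^+$ and use $\langle F(z),b\rangle=0$ to get
$$\Gamma:=\langle F(x)-r,b\rangle=\langle g-h-r,b\rangle\ge0.\tag{3.2}$$
With $y=x^+-s$, (2.2) gives $\langle F(x)-r,s\rangle\le\Gamma$. Therefore
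$$\Psi(x^+)\le2\langle r+h,s\rangle-\|s\|^2+2\Gamma.\tag{3.3}$$
Finally, let $\Delta=\langle F(x)-r,r\rangle\ge0$. By (3.1),
$$\Psi(x)=\|r\|^2+2\Delta,\qquad\Delta\ge\Gamma+\langle w-h-r,d\rangle.\tag{3.4}$$
From (3.2) and (3.3),
$$\Psi(x^+)\le\|r+h\|^2+2\Gamma=\|d+h\|^2-\|b\|^2+2\langle g,b\rangle\le\tfrac54\|d\|^2.\tag{3.5}$$

We now prove $\Psi(x^+)\le\Psi(x)$. Suppose first that $\lambda\le1$. By (3.4), $\langle w,d\rangle\le\Delta+\langle r,d\rangle$. Hence (3.1) gives
$$\begin{aligned}\Psi(x^+)\le\|w\|^2&=\|g\|^2+2\lambda\langle w,d\rangle-\lambda^2\|d\|^2\\&\le\|b\|^2+2\lambda\Delta+2\lambda\langle b,d\rangle+(2\lambda-\lambda^2)\|d\|^2\le\Psi(x).\end{aligned}$$

Suppose next that $\lambda>1$, and assume that $\Psi(x^+)>\Psi(x)$. Put $c=w-d=(\lambda-1)d+g$ and $e=s-d$. By (3.4),
$$\Psi(x)\ge\|d\|^2+\|b\|^2+2\Gamma+2\langle c-h,d\rangle.$$
Subtract this from the bounds (3.1) and (3.3) on $\Psi(x^+)$, and use $\Gamma\ge0$ and $\langle h,d\rangle\le0$. We obtain
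$$0<2\langle c,e\rangle-\|e\|^2-\|b\|^2,\tag{3.6}$$
$$0<2\langle b-c,d\rangle+2\langle h,e\rangle-\|e-b\|^2.\tag{3.7}$$
For a vector $v$, let $v_1=\langle v,d\rangle/\|d\|$, and let $v'$ be its component orthogonal to $d$. Then $c'=g'$ and $c_1>g_1$. If $c_1\le0$, it follows that $\|c\|\le\|g\|\le\|b\|$, contradicting (3.6). So $c_1>0$. Also by (3.6),
$$e_1^2+\|e'\|^2+\|b\|^2<2c_1e_1+\|b\|\|e'\|,\tag{3.8}$$
which forces $e_1>0$. Since $h_1\le0$, we have $\langle h,e\rangle\le\|d\|\|e'\|/2$. By (3.2),
$$\langle b,d\rangle\le\langle g-h,b\rangle-\|b\|^2\le\|d\|\|b\|/2.$$
Thus (3.7) yields $2c_1<\|b\|+\|e'\|$. Substituting in (3.8) gives
$$e_1^2+\|e'\|^2+\|b\|^2<e_1\|b\|+e_1\|e'\|+\|b\|\|e'\|,$$
which is impossible. So $\Psi(x^i)$ is nonincreasing.

By monotonicity, $S\subset C\cap H_i$. Lemma 2.1 then gives
$$\|x^{i+1}-x^*\|^2\le\|x^i-x^*\|^2-\|x^i-x^{i+1}\|^2\quad\text{for all }x^*\in S.$$
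Summing and using (3.5), we get $N\Psi(x^N)\le\sum_{i=1}^N\Psi(x^i)\le\frac54\operatorname{dist}(x^0,S)^2$. □

The order in Theorem 3.1 is exact. Let $C=\mathbb R^2$ and $F(x)=\omega(-x_2,x_1)$ with $\omega=N^{-1/2}\le L$. Each iteration projects $x^i$ onto the line through $0$ and $z^i$, which divides its norm by $\sqrt{1+\omega^2}$. Hence
$$\|r(x^N)\|^2=N^{-1}(1+1/N)^{-N}\|x^0\|^2\ge\|x^0\|^2/(3N).$$

We now allow any $L$ and modify the second projection. Keep the linesearch of Algorithm 2.1, and put
$$\alpha_i^0=\frac{\langle F(z^i),x^i-z^i\rangle}{\|F(z^i)\|^2}.$$
By (2.1), $0<\alpha_i^0\le\|r(x^i)\|/\|F(z^i)\|\le1/\sigma$. Fix $\bar\alpha\ge1/\sigma$, and consider any update satisfying
$$x^{i+1}=P_C[x^i-\alpha_iF(z^i)],\qquad\alpha_i^0\le\alpha_i\le\bar\alpha,\qquad\langle F(z^i),x^{i+1}-z^i\rangle\ge0.\tag{3.9}$$
By nonexpansiveness of $P_C$, the last condition holds for $\alpha_i=\alpha_i^0$. This choice is the update $P_C[P_{H_i}[x^i]]$ of [9]. Another instance is
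$$x^{i+1}=\arg\min_{y\in C}\big\{\tfrac12\|y-x^i\|^2+\bar\alpha\max\{0,\langle F(z^i),y-z^i\rangle\}\big\}.$$
Its optimality conditions give (3.9), with either $\alpha_i=\bar\alpha$ or $x^{i+1}$ on the boundary of $H_i$. It coincides with the step of Algorithm 2.1 whenever that step has a multiplier at most $\bar\alpha$.

**Theorem 3.2.** *Fix $n,L,R,\gamma,\sigma$, and $\bar\alpha$. There is a sequence $\rho_N\to0$ with the following property. If a problem in $\mathbb R^n$ satisfies (1.2) and has a solution $x^*$ with $\|x^0-x^*\|\le R$ and $\|F(x^*)\|\le R$, then every sequence generated by (2.1) and (3.9) satisfies $\|r(x^N)\|\le\rho_N$ for all $N$.*

*Proof.* Translate so that $x^*=0$. Put $\tau_i=\alpha_i^0\|F(z^i)\|$ and $d_i=x^i-x^{i+1}$. By (3.9),
$$\|d_i\|^2+2\alpha_i\langle F(z^i),x^{i+1}-z^i\rangle\ge\|d_i\|^2+2\tau_i^2-2\tau_i\|d_i\|\ge\tau_i^2.$$
For $y\in C$, Lemma 2.1 and monotonicity therefore give
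$$\begin{aligned}\|x^{i+1}-y\|^2&\le\|x^i-y\|^2-\|d_i\|^2+2\alpha_i\langle F(z^i),y-x^{i+1}\rangle\\&\le\|x^i-y\|^2-\tau_i^2+2\alpha_i\langle F(y),y-z^i\rangle.\end{aligned}\tag{3.10}$$
Taking $y=x^*$ shows that $\|x^i\|\le R$ and $\sum_i\tau_i^2\le R^2$. Hence $r(x^i)$, $z^i$, $F(x^i)$, and $F(z^i)$ are bounded in terms of $L$ and $R$.

The test (2.1) holds for every stepsize at most $(1-\sigma)/L$, so $\eta_i\ge\min\{1,\gamma(1-\sigma)/L\}$. It follows that $\tau_i^2\ge c\|r(x^i)\|^4$. By (2.2), we also have $\langle F(x^j),x^j-z^i\rangle\le K\|r(x^j)\|$ for all $i,j$. Here $c,K>0$ depend only on the fixed parameters.

Suppose $r(x^N)\ne0$, and let $0\le j,k\le N$. Summing (3.10) with $y=x^{N-j}$ over $i=N-k,\dots,N$ gives
$$c\|r(x^N)\|^4\le\|x^{N-k}-x^{N-j}\|^2+2\bar\alpha K(k+1)\|r(x^{N-j})\|.\tag{3.11}$$

If the theorem is false, there are $\epsilon>0$, indices $N_m\to\infty$, and admissible runs, possibly on different problems, such that the $m$th run has residual at least $\epsilon$ at index $N_m$. Pass to a diagonal subsequence. Then, for every $k$, the iterate with index $N_m-k$ in the $m$th run converges to some $w_k$, and its residual norm converges to some $\nu_k$. We have $\|w_k\|\le R$ and $c\sum_k\nu_k^4\le R^2$. By (3.11),
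$$c\epsilon^4\le\|w_k-w_j\|^2+2\bar\alpha K(k+1)\nu_j\quad\text{for all }j,k.$$
Let $j\to\infty$ along a subsequence for which $w_j\to\bar w$. Since $\nu_j\to0$, we get $\|w_k-\bar w\|^2\ge c\epsilon^4$ for every $k$. This contradicts the choice of $\bar w$ as a cluster point of $\{w_k\}$. □

## 4. Concluding remarks

The convergence theorem of [16] admits no general quantitative form for the last iterate, even for Lipschitz monotone problems in a fixed dimension. The families in Theorems 2.1 and 2.3 and Corollary 2.1 each satisfy the hypotheses of Theorem 3.2 with fixed $n$, $L$, and $R$. On these families, the same linesearch thus gives a uniform rate with the update of [9] and none with the projection onto $C\cap H_i$.

This does not conflict with the good numerical performance reported in [16], where the method is stopped as soon as the residual is small. If the method is run for a fixed number of iterations, a uniform guarantee can be recovered by returning the best iterate, scaling $F$ down, or capping the multiplier.

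Two questions remain open. For $\sigma\le1/2$, a uniform rate holds when $L\le1/2$ and fails when $L=10$, and we do not know where the transition occurs. Also, Theorem 3.2 uses compactness and gives no explicit rate. It would be useful to know whether the capped method has a polynomial rate independent of the dimension.
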